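\documentclass[11pt]{article}

\usepackage{a4wide}
\usepackage{amssymb, amsthm, amsmath}
\usepackage{hyperref}

\newtheorem{cor}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\OPT}{\textrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\NP}{\textrm{NP}}
\newcommand{\BPP}{\textrm{BPP}}

\title{Online Minimum Entropy Set Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
Elements arrive one by one, each contained in at most $k$ sets, and each must be assigned at once to one of its sets so as to minimize the entropy of the class sizes. The case $k=2$ is the online version of minimum entropy orientation. We give a randomized polynomial-time algorithm which, given $k$ and against an oblivious adversary, exceeds the offline optimum by at most $\ln\ln k+\kappa+o(1)$ nats in expectation, as $k\to\infty$. Here $\kappa\approx0.248$ is the differential entropy of the product of a uniform and an independent exponential random variable. We prove that this bound, including the constant $\kappa$, is optimal for polynomial-time algorithms unless $\NP\subseteq\BPP$. For large $k$, unlimited computation saves less than one bit.
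\end{abstract}

{\noindent {\bf Keywords:} Online algorithm; Entropy; Set cover; Graph orientation; Hardness of approximation}

\section{Introduction}

All logarithms are natural, so one bit equals $\ln 2$. We write $z_+:=\max\{z,0\}$ and $\Phi(z):=z\ln z$, with $\Phi(0):=0$. Exponential random variables have mean $1$.

Let $U$ be a ground set of $n$ elements and let $V$ be a family of subsets covering $U$. The {\em list} $\Gamma(u)$ of an element $u$ consists of the sets containing it, and the {\em frequency} of the instance is the largest size of a list. Suppose that each element is assigned to a set in its list, and let $\rho_v$ be the number of elements assigned to $v\in V$. The {\em entropy} of the assignment is
\begin{equation}\label{eq-H}
H:=\sum_{v\in V}-\frac{\rho_v}{n}\ln\frac{\rho_v}{n}=\ln n-\frac1n\sum_{v\in V}\Phi(\rho_v).
\end{equation}
The {\em minimum entropy set cover} problem (MINESC) asks for an assignment of least entropy, and we denote the minimum by $\OPT$. When all lists have size two, the elements are the edges of a graph, the numbers $\rho_v$ are in-degrees, and we obtain the {\em minimum entropy orientation} problem (MINEO).

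MINESC is due to Halperin and Karp~\cite{HK05}, who used it to find the most likely completion of partially observed haplotypes. Cardinal, Fiorini and Joret~\cite{CFJ-tight} determined its approximability. The greedy algorithm has additive error $1$ (about $1.44$ bits), and any smaller constant is NP-hard to achieve. In~\cite{CFJ-orient}, the starting point of the present work, they showed that MINEO is NP-hard on planar graphs. They also showed that a {\em biased} orientation, which sends every edge to an endpoint of largest degree, is within one bit of the optimum. Bonchi\c{s} and Istrate~\cite{BI12} extended this approach to set systems of small average frequency.

The biased rule needs very little information: it treats each element separately, and only looks at the sizes of the sets in its list. This suggests asking what can be done without seeing the rest of the instance at all. In the {\em online} problem, the elements arrive one at a time together with their lists, and each one is irrevocably assigned before the next is revealed. The algorithm is given a bound $k$ on the frequency, but not $n$. It has {\em additive error} $c$ if $\Ex[H]\le\OPT+c$ on every input sequence of frequency at most $k$. The sequence is fixed in advance, that is, the adversary is oblivious. An online algorithm is {\em polynomial} if its running time is polynomial in $k$ and in the size of the input seen so far.

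We determine the best additive error of a polynomial online algorithm, assuming $\NP\not\subseteq\BPP$, up to a term that vanishes as $k\to\infty$. Let
$$
E_1(r):=\int_r^\infty\frac{e^{-x}}{x}\,dx=\int_0^\infty\exp(-re^{s})\,ds\qquad(r>0)
$$
be the exponential integral. It is the density of the product of a uniform variable on $[0,1]$ and an independent exponential variable. Its differential entropy is
$$
\kappa:=-\int_0^\infty E_1(r)\ln E_1(r)\,dr\approx0.248 ,
$$
and the best additive error is
$$
\ln\ln k+\kappa+o(1).
$$
The lower bound is proved in Section~\ref{sec-hardness}. There we also show, with no complexity assumption, that every online algorithm has error at least $\ln\ln k-0.423-o(1)$, and every deterministic one at least $\ln k$. The algorithm is given in Section~\ref{sec-approx}. These results are sharp only for large $k$. For graphs, we show that the online version of the biased rule is within two bits of the optimum.

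We know of no earlier work on online MINESC. The closest problem is online set cover, where the number of sets used is minimized. Alon, Awerbuch, Azar, Buchbinder and Naor~\cite{AAABN09} introduced it and gave an algorithm based on multiplicative updates. With randomization, the competitive ratio is $O(\log k\log n)$; see also~\cite{BN09}. Feige and Korman~\cite{Korman04} proved a computational lower bound by presenting many copies of a hard offline instance, and our reduction follows this idea. Those results hold up to constant factors. A constant factor in the class sizes becomes an additive constant in the entropy, so we cannot afford to lose one. Our algorithm instead splits each element so as to equalize certain marginal gains, in the manner of the water-filling algorithms for online matching~\cite{DJ12}. It rounds the split with exponential clocks, a known device~\cite{KT02,BNS18} that Li and El Gamal~\cite{LE18} have used to bound entropies in coding theory.

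The constant $\kappa$ can be understood from the following informal picture. Candidate sets stop receiving elements at rate $1$, so an adversary with $k$ candidates for each optimal set can hide the optimum for time $\ln k$. The algorithm ranks the surviving sets. With ranks measured in units of the number of optimal sets, a set of rank $r$ obtains a fraction $e^{-r}$ of its elements. Its rank decays exponentially as better sets disappear. A set that disappears at rank $r$ has therefore collected $\int_0^\infty\exp(-re^s)\,ds=E_1(r)$, while an optimal set collects $\ln k$.

\section{Hardness}
\label{sec-hardness}

We use the following form of Feige's hardness theorem for maximum coverage~\cite{F98}; similar versions appear in~\cite{FLT04,CFJ-tight}. We include the standard argument because we need the frequency to be bounded.

\begin{lemma}\label{lem-feige}
For every $\epsilon\in(0,1)$ there is an integer $k_0$ for which the following holds. Given an integer $K$ and a set system $(U_0,V_0)$ of frequency at most $k_0$, whose sets cover $U_0$ and have size at most $|U_0|/K$, it is NP-hard to distinguish between two cases:
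\begin{itemize}
\item[{\rm (yes)}] some $K$ sets cover $U_0$;
\item[{\rm (no)}] for every $x\ge0$, any $xK$ sets cover at most $(1-e^{-x}+\epsilon)|U_0|$ elements.
\end{itemize}
\end{lemma}
\begin{proof}
A Label Cover instance is a biregular bipartite multigraph with sides $A$ and $B$, together with a map $\pi_f:\Sigma_A\to\Sigma_B$ for each edge $f$. A labeling satisfies $f=ab$ if $\pi_f$ sends the label of $a$ to the label of $b$. For every $\zeta>0$ there are finite alphabets $\Sigma_A,\Sigma_B$ for which it is NP-hard to decide whether all edges can be satisfied, or at most a fraction $\zeta$ of them~\cite{ALMSS98,R98,F98}.

Fix an integer $q\ge2$ and let $K:=|A|$. An element of $U_0$ consists of a vertex $b\in B$, a sequence $f_1=a_1b,\dots,f_q=a_qb$ of edges at $b$, and a map $z:\Sigma_B\to\{1,\dots,q\}$. There is a set for each $(a,\ell)\in A\times\Sigma_A$. It contains the element if $a_i=a$ and $z(\pi_{f_i}(\ell))=i$ for some $i$. The frequency is at most $k_0:=q|\Sigma_A|$. In a uniformly random element each $a_i$ is uniform in $A$, so each set contains at most a fraction $1/K$ of the elements. The $K$ sets given by a labeling that satisfies all edges cover $U_0$. In particular, an instance in which some element lies in no set can be rejected at once.

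Now suppose that no labeling satisfies more than a fraction $\zeta$ of the edges, and choose $xK$ sets. We may assume $x\le x_0:=\ln(1/\epsilon)$. Let $S_a$ be the set of labels chosen for $a$. For a random element, let $P_i:=\pi_{f_i}(S_{a_i})$. For any $M>0$, the probability that $|S_{a_i}|>M$ for some $i$ is at most $qx_0/M$.

For $i\ne j$, let $p$ be the probability that $|S_{a_i}|,|S_{a_j}|\le M$ and $P_i\cap P_j\ne\emptyset$. Label each $a$ by a random member of $S_a$. Independently, label each $b$ by choosing a random edge $ab$ and projecting a random member of $S_a$. (Use any label when $S_a$ is empty.) This satisfies an expected fraction at least $p/M^2$ of the edges, so $p\le M^2\zeta$.

If the sets $P_i$ are pairwise disjoint, the element is uncovered with probability $\prod_i(1-1/q)^{|P_i|}\ge\prod_i(1-1/q)^{|S_{a_i}|}$ over the choice of $z$. By Jensen's inequality, the uncovered fraction is therefore at least
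$$
(1-1/q)^{qx}-qx_0/M-q^2M^2\zeta .
$$
Choosing $q$ large, then $M$ large, and then $\zeta$ small makes this at least $e^{-x}-\epsilon$ for all $x\le x_0$.
\end{proof}

\begin{theorem}\label{th-hard}
For every $\xi>0$ and every sufficiently large fixed $k$, no polynomial randomized online algorithm has additive error $\ln\ln k+\kappa-\xi$ on instances of frequency at most $k$, unless $\NP\subseteq\BPP$.
\end{theorem}
\begin{proof}
Let $\epsilon,\delta\in(0,1)$ be constants, to be chosen later, with $e^{-\delta}$ rational. Let $k_0$ and $(U_0,V_0,K)$ be as in Lemma~\ref{lem-feige}, and put
$$
m:=\lfloor k/k_0\rfloor,\qquad T:=\lfloor(\ln m-\ln\ln m)/\delta\rfloor,\qquad\Lambda:=\delta T .
$$
Thus $\ln\Lambda=\ln\ln k-o(1)$ as $k\to\infty$.

We build a random input whose sets form $m$ copies of $V_0$, that is, $V:=\{1,\dots,m\}\times V_0$. Independently for each copy $i$, draw a positive integer $D_i$ with $\Pr[D_i>t]=e^{-\delta t}$ for all integers $t\ge0$. Copy $i$ is {\em alive} in rounds $1,\dots,D_i$. For $v=(i,S)$ we write $D_v:=D_i$. In round $t=1,\dots,T$ we present an element $(u,t)$ for each $u\in U_0$, with list
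$$
\Gamma(u,t):=\{(i,S): D_i\ge t,\ u\in S\}.
$$
If no copy is alive, the input ends early. The frequency is at most $k$. Let $\mathcal G$ be the event that some copy is alive in round $T$. We have $\Pr[\mathcal G]\ge1-(1-e^{-\Lambda})^m\ge1-1/m$.

In the yes case, on the event $\mathcal G$, all elements are covered by $K$ sets of a surviving copy. Hence $\OPT\le\ln K$.

Consider the no case, and run any online algorithm. Let $z_{v,t}\in[0,1]$ be $K/|U_0|$ times the number of elements of round $t$ assigned to $v$, with $z_{v,t}:=0$ if round $t$ does not take place. Let $X_v:=\delta\sum_tz_{v,t}$. On $\mathcal G$ we have
\begin{equation}\label{eq-HX}
\sum_vX_v=K\Lambda\qquad\text{and}\qquad H=\ln(K\Lambda)-\frac1{K\Lambda}\sum_v\Phi(X_v).
\end{equation}

The lifetimes are memoryless. Precisely, condition on the coins of the algorithm and on which copies are alive in each of the rounds $1,\dots,t$. This determines all the $z_{v,t}$. For each $v$ alive in round $t$, the remaining lifetime $D_v-t$ is then distributed as $J:=\lfloor\Delta/\delta\rfloor$, where $\Delta$ is exponential.

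For $\tau>0$, define $w(\tau):=\int_0^\infty(E_1(x)-\tau)_+\,dx$.

\begin{claim}\label{claim-excess}
For every $\tau>0$ we have $\Ex\sum_v(X_v-\tau)_+\le K\Lambda\,(w(\tau)+\delta+\epsilon)$.
\end{claim}
\begin{proof}
Since $E_1$ is a decreasing bijection of $(0,\infty)$, we can write $\tau=E_1(r)$. Then
$$
w(\tau)=\int_0^r\!\!\int_x^r\frac{e^{-y}}{y}\,dy\,dx=1-e^{-r}.
$$
Fix a round $t$ and $\sigma\in(0,1]$. If $xK$ sets have $z_{v,t}>\sigma$, their values $z_{v,t}$ sum to at most $K(1-e^{-x}+\epsilon)$. Hence
\begin{equation}\label{eq-round}
\sum_v(z_{v,t}-\sigma)_+\le K\,(h(\sigma)+\epsilon),\quad\text{where}\quad h(\sigma):=\max_{x\ge0}\,(1-e^{-x}-\sigma x)=1-\sigma+\sigma\ln\sigma .
\end{equation}
Let $\sigma_j:=\exp(-re^{\delta(j+1)})$ for $j\ge0$. Comparing the sum with an integral gives $\delta\sum_j\sigma_j\le E_1(r)=\tau$, and so
$$
(X_v-\tau)_+\le\delta\sum_{t\le D_v}(z_{v,t}-\sigma_{D_v-t})_+ .
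$$
Sum over $v$ and take expectations. By memorylessness and~\eqref{eq-round}, each of the $T$ rounds contributes at most $\delta K(\Ex\,h(\sigma_J)+\epsilon)$.

Let $r':=re^\delta$. The function $h$ is non-increasing and $\sigma_J\ge\exp(-r'e^{\Delta})$. Substituting $x=r'e^\Delta$, we get
$$
\Ex\,h(\sigma_J)\le r'\int_{r'}^\infty\frac{1-e^{-x}-xe^{-x}}{x^2}\,dx=1-e^{-r'}\le1-e^{-r}+\delta .
$$
The equality holds because the integrand is the derivative of $-(1-e^{-x})/x$. The last inequality holds because $s\mapsto\exp(-re^s)$ is $1$-Lipschitz.
\end{proof}

\begin{claim}\label{claim-square}
$\Ex\sum_vX_v^2\le4K\Lambda$.
\end{claim}
\begin{proof}
We have $X_v^2\le2\delta^2\sum_tz_{v,t}\sum_{t'\ge t}z_{v,t'}\le2\delta\sum_{t\le D_v}z_{v,t}\cdot\delta(D_v-t+1)$. The claim follows from memorylessness, since $\Ex[\delta(J+1)]\le1+\delta\le2$ and $\sum_vz_{v,t}\le K$.
\end{proof}

To pass from these claims to the entropy, define for $\alpha\in(0,1)$ and $y\ge0$
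$$
\Phi_\alpha(y):=y(1+\ln\alpha)+\int_\alpha^\infty(y-\tau)_+\frac{d\tau}{\tau}.
$$
This equals $\Phi(y)+\alpha$ if $y\ge\alpha$, and $y(1+\ln\alpha)$ otherwise. Thus $\Phi_\alpha$ decreases pointwise to $\Phi$ as $\alpha\downarrow0$. Since $\int E_1=1$, monotone convergence allows us to fix $\alpha$ such that
\begin{equation}\label{eq-alpha}
1+\ln\alpha+\int_\alpha^\infty w(\tau)\frac{d\tau}\tau=\int_0^\infty\Phi_\alpha(E_1(x))\,dx\le-\kappa+\frac{\xi}{10}.
\end{equation}
Next fix $\beta>1$ with $2/\beta\le\xi/10$, and then $\delta$ and $\epsilon$ with $(\delta+\epsilon)\ln(\beta/\alpha)\le\xi/10$. For all $y\ge 0$,
$$
\Phi(y)\le\Phi_\alpha(y)\le y(1+\ln\alpha)+\int_\alpha^\beta(y-\tau)_+\frac{d\tau}\tau+\frac{y^2}{2\beta}.
$$
The last two terms are non-negative, so conditioning on $\mathcal G$ multiplies their expectations by at most $1/\Pr[\mathcal G]$. By~\eqref{eq-HX} and the two claims,
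$$
\Ex\Big[\frac1{K\Lambda}\sum_v\Phi(X_v)\,\Big|\,\mathcal G\Big]\le1+\ln\alpha+\frac1{\Pr[\mathcal G]}\left(\int_\alpha^\beta(w(\tau)+\delta+\epsilon)\frac{d\tau}\tau+\frac2\beta\right).
$$
The quantity in parentheses does not depend on $k$, and $\Pr[\mathcal G]\to1$. By~\eqref{eq-alpha}, the right-hand side is at most $-\kappa+4\xi/10$ for large $k$. Using~\eqref{eq-HX} again, for large $k$ we have in the no case
$$
\Ex[H\mid\mathcal G]\ge\ln K+\ln\ln k+\kappa-\xi/2 .
$$
In the yes case, an algorithm with the error stated in the theorem gives $\Ex[H\mid\mathcal G]\le\ln K+\ln\ln k+\kappa-\xi$. Since $k$ is fixed, the input has polynomial size and can be sampled, conditioned on $\mathcal G$, in expected polynomial time. As $0\le H\le\ln n$, the average of $O(\log^2n)$ independent runs separates the two cases with probability at least $3/4$. Hence $\NP\subseteq\BPP$.
\end{proof}

With a trivial set system in place of $(U_0,V_0)$, the same construction gives a bound that needs no assumption. Let $\gamma\approx0.5772$ be Euler's constant.

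\begin{theorem}\label{th-uncond}
On instances of frequency at most $k$, every randomized online algorithm has additive error at least $\ln\ln k-1+\gamma-o(1)$ as $k\to\infty$, whatever its running time. Every deterministic online algorithm has additive error at least $\ln k$.
\end{theorem}
\begin{proof}
Use the above input with one element, one set, and $K=k_0=1$. On $\mathcal G$ we have $n=T$ and $\OPT=0$. By convexity, $\Phi(j)-\Phi(j-1)\le1+\ln j$. Counting the elements assigned to $v$ from last to first, we obtain
$$
\Phi(\rho_v)\le\sum_{t\le D_v}z_{v,t}\big(1+\ln(D_v-t+1)\big).
$$
The logarithms are non-negative, so~\eqref{eq-H} and memorylessness give, for fixed $\delta$,
$$
\Ex[H\mid\mathcal G]\ge\ln T-1-\frac{\Ex\ln(J+1)}{\Pr[\mathcal G]}\ge\ln\Lambda-1-\Ex\ln(\Delta+\delta)-o(1).
$$
The first statement follows, since $\Ex\ln(\Delta+\delta)\to\Ex\ln\Delta=-\gamma$ as $\delta\to0$.

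Against a deterministic algorithm, start with a list of $k$ sets and present $k$ elements, each time deleting from the list the set just chosen. Then $H=\ln k$, while the last set contains all the elements.
\end{proof}

\section{Approximation}
\label{sec-approx}

We now match the bound of Theorem~\ref{th-hard}.

\begin{theorem}\label{th-approx}
There is a polynomial randomized online algorithm which, given $k\ge3$, has additive error
$$
\ln\ln k+\kappa+O\Big(\frac{\ln\ln k}{\ln k}\Big)
$$
on instances of frequency at most $k$.
\end{theorem}

We check at the end of this section that $\kappa+1-\gamma<\ln2$. Together with the results of Section~\ref{sec-hardness}, this gives the following.

\begin{cor}\label{cor-main}
Unless $\NP\subseteq\BPP$, the best additive error of a polynomial randomized online algorithm for MINESC with frequency at most $k$ is $\ln\ln k+\kappa+o(1)$ as $k\to\infty$. Unconditionally, for large $k$, the guarantee of Theorem~\ref{th-approx} is within one bit of the best additive error of any online algorithm.
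\end{cor}

For $y>0$ let $f_y(t):=e^{-t/y}$, and let $f_0:=0$. Thus $\int_0^\infty f_y=y$. For a function $Y\ge0$ on $(0,\infty)$ and $y>0$, define
$$
I(Y):=\int_0^\infty\Phi(Y(t))\,dt,\qquad G(Y,y):=\frac{I(Y+f_y)-I(Y)}{y}.
$$
We only apply $I$ to functions bounded by a finite sum of functions $f_y$, so the integrals converge absolutely. Substituting $t=yx$ gives
\begin{equation}\label{eq-G}
G(Y,y)=\int_0^\infty\big[\Phi(Y(yx)+e^{-x})-\Phi(Y(yx))\big]\,dx .
\end{equation}
We use three elementary facts.
\begin{itemize}
\item[(a)] If $Y\ge Y'\ge0$ and $Z\ge0$, then $I(Y+Z)-I(Y)\ge I(Y'+Z)-I(Y')$.
\item[(b)] If $Y$ is non-increasing, then $G(Y,y)$ is non-increasing in $y$.
\item[(c)] For $a,b\ge0$ and $\mu>0$, we have $\Phi(a+b)-\Phi(a)-\Phi(b)\le a\ln(1+\mu)+b\ln(1+1/\mu)$.
\end{itemize}
Facts (a) and (b) follow from the convexity of $\Phi$, using~\eqref{eq-G} for (b). Fact (c) is the non-negativity of the relative entropy of $(a,b)/(a+b)$ with respect to $(1,\mu)/(1+\mu)$.

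The algorithm is as follows. Let $N:=\lceil k\ln k\rceil$ and $\eta:=1/N$. When a set $v$ first appears in a list, it receives an independent exponential {\em clock} $C_v$ and a {\em profile} $Y_v$, initially the zero function. An arriving element $u$ is handled in three steps.
\begin{enumerate}
\item Set $y_{u,v}:=0$ for all $v\in\Gamma(u)$. Repeat $N$ times: choose a set $v\in\Gamma(u)$ for which $G(Y_v,y_{u,v}+\eta)$ is within $\eta$ of its maximum over $\Gamma(u)$, and increase $y_{u,v}$ by $\eta$.
\item Assign $u$ to the set $v$ minimizing $C_v/y_{u,v}$ among those with $y_{u,v}>0$.
\item For every $v\in\Gamma(u)$, add $f_{y_{u,v}+\eta}$ to $Y_v$.
\end{enumerate}
After Step~1 we have $\sum_vy_{u,v}=1$. The profiles are non-increasing functions, and neither they nor the numbers $y_{u,v}$ depend on the clocks. The extra $\eta$ in Step~3 lets a set keep a trace of the elements of which it received no share.

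Below, $Y_v^u$ denotes the profile of $v$ just before $u$ arrives, and $Y_v$ denotes its final profile. We write $Y_v=R_v+F_v$, where
$$
R_v:=\sum_{u\in v}f_{y_{u,v}},\qquad F_v:=\sum_{u\in v}\big(f_{y_{u,v}+\eta}-f_{y_{u,v}}\big).
$$
All terms of these sums are non-negative. The first lemma explains the role of $I$.

\begin{lemma}\label{lem-round}
For every set $v$ we have $\Ex\,\Phi(\rho_v)\ge I(R_v)$.
\end{lemma}
\begin{proof}
Condition on $C_v=t$. An element $u$ with $y_{u,v}>0$ is assigned to $v$ with probability
$$
\prod_{v'\in\Gamma(u)\setminus\{v\}}e^{-t\,y_{u,v'}/y_{u,v}}=e^{t}f_{y_{u,v}}(t).
$$
Hence $\Ex[\rho_v\mid C_v=t]=e^tR_v(t)$. By Jensen's inequality,
\[
\Ex\,\Phi(\rho_v)\ge\int_0^\infty e^{-t}\,\Phi(e^tR_v(t))\,dt=I(R_v)+\int_0^\infty tR_v(t)\,dt\ge I(R_v).\qedhere
\]
\end{proof}

Define the {\em gain} of an element $u$ as
$$
\lambda_u:=\sum_{v\in\Gamma(u)}\big[I(Y_v^u+f_{y_{u,v}})-I(Y^u_v)\big]=\sum_{v:\,y_{u,v}>0}y_{u,v}\,G(Y_v^u,y_{u,v}).
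$$
The gains are computed from the profiles $Y_v$, whereas Lemma~\ref{lem-round} only credits us with $R_v$. The next lemma shows that this makes little difference.

\begin{lemma}\label{lem-gain}
Let $\mu:=k\eta$. Then $\sum_vI(R_v)\ge\sum_u\lambda_u-n\big(\ln(1+\mu)+\mu\ln(1+1/\mu)\big)$.
\end{lemma}
\begin{proof}
Split each update in Step~3 into two parts: first add $f_{y_{u,v}}$, and then add $f_{y_{u,v}+\eta}-f_{y_{u,v}}$. The first parts increase $\sum_vI(Y_v)$ by $\sum_u\lambda_u$ in total. The second parts are the terms of $F_v$, and each is added to a function that is at least the sum of the earlier terms of $F_v$. By~(a), they increase $I(Y_v)$ by at least $I(F_v)$ in total. Therefore
$$
\sum_u\lambda_u\le\sum_v\big[I(R_v+F_v)-I(F_v)\big].
$$
Now apply~(c) pointwise with $a=R_v(t)$ and $b=F_v(t)$, and use $\sum_v\int R_v=n$ and $\sum_v\int F_v\le\mu n$.
\end{proof}

The main step is the following inequality. It says that a single set sees large values of $G$ on average, no matter which shares it receives and in which order.

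\begin{lemma}\label{lem-key}
Let $b>0$, $L\ge1$, and $b_1,\dots,b_s\in[b,be^L]$. Then
$$
\sum_{i=1}^sG\big(f_{b_1}+\dots+f_{b_{i-1}},\,b_i\big)\ \ge\ \Phi(s)-s\Big(\kappa+\ln(L+\ln L+1)+\frac1L\Big).
$$
\end{lemma}
\begin{proof}
Let $G_i$ be the $i$th term on the left. For $x>0$, let $Z_x$ be the sum of the functions $f_{b_i}$ with $b_i\le x$. Build $Z_x$ by adding its terms in order of increasing index. By~(a), the addition of $f_{b_i}$ increases $I$ by at most $b_iG_i$. Thus
$$
I(Z_x)\le\sum_{i:\,b_i\le x}b_iG_i .
$$
Integrate this against $dx/x^2$ over $(0,\infty)$. The right-hand side becomes $\sum_iG_i$. On the left, substitute $t=xr$ and $x=e^a$. This yields
\begin{equation}\label{eq-double}
\sum_iG_i\ge\int_{-\infty}^\infty\int_0^\infty\Phi\big(Z_{e^a}(e^ar)\big)\,dr\,da .
\end{equation}
With $a_i:=\ln b_i$, we have $Z_{e^a}(e^ar)=s\,p(a,r)$, where
$$
p(a,r):=\frac1s\sum_{i:\,a_i\le a}\exp(-re^{a-a_i}).
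$$
Integrating over $a$ gives $\int p(a,r)\,da=E_1(r)$, so $p$ is a probability density with second marginal $E_1$. Integrating over $r$ gives $\frac1s\sum_{i:\,a_i\le a}e^{-(a-a_i)}$. So the first marginal is the distribution of $a_i+\Delta$, where $i$ is uniform and $\Delta$ is an independent exponential variable.

The right-hand side of~\eqref{eq-double} equals $\Phi(s)+s\iint p\ln p$, and it remains to bound the entropy of $p$. Consider the probability density
$$
q(a):=\frac{\exp\big(-(a-\ln b-L-\ln L)_+\big)}{L+\ln L+1}\qquad(a\ge\ln b).
$$
The relative entropy of $p$ with respect to $q(a)E_1(r)$ is non-negative, and $a_i\le\ln b+L$ for all $i$. Hence
$$
-\iint p\ln p\le-\iint p(a,r)\ln\big(q(a)E_1(r)\big)\le\ln(L+\ln L+1)+\Ex(\Delta-\ln L)_++\kappa .
$$
Finally, $\Ex(\Delta-\ln L)_+=1/L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th-approx}]
We first show that for every element $u$ and every $v\in\Gamma(u)$,
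\begin{equation}\label{eq-level}
\lambda_u\ge G(Y_v^u,y_{u,v}+\eta)-\eta .
\end{equation}
Take any $v'$ with $y_{u,v'}>0$, and consider the last iteration of Step~1 in which $v'$ was chosen. At the start of that iteration, the share of $v$ was some $y\le y_{u,v}$. The choice of $v'$ and~(b) give
$$
G(Y^u_{v'},y_{u,v'})\ge G(Y^u_v,y+\eta)-\eta\ge G(Y^u_v,y_{u,v}+\eta)-\eta .
$$
Averaging over $v'$ with weights $y_{u,v'}$ proves~\eqref{eq-level}.

Fix an optimal assignment, with class sizes $\rho^*_v$. Let $u_1,\dots,u_s$ be the elements it assigns to a set $v$, in order of arrival, and let $b_i:=y_{u_i,v}+\eta$. These numbers lie in $[\eta,1+\eta]=[\eta,\eta e^L]$, where $L:=\ln(N+1)\ge1$. By Step~3 we have $Y_v^{u_i}\ge f_{b_1}+\dots+f_{b_{i-1}}$. Combining~\eqref{eq-level}, fact~(a) and Lemma~\ref{lem-key}, we get
$$
\sum_{i=1}^s\lambda_{u_i}\ge\Phi(\rho_v^*)-\rho_v^*\Big(\kappa+\ln(L+\ln L+1)+\frac1L+\eta\Big).
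$$
Sum this over all $v$, and apply Lemmas~\ref{lem-round} and~\ref{lem-gain}. By~\eqref{eq-H},
$$
\Ex[H]-\OPT\le\kappa+\ln(L+\ln L+1)+\frac1L+\eta+\ln(1+\mu)+\mu\ln(1+1/\mu).
$$
Since $L=\ln k+O(\ln\ln k)$ and $\mu\le1/\ln k$, this is the required bound.

It remains to consider the running time. When the $j$th element arrives, a profile $Y$ is a sum of fewer than $j$ functions $f_y$ with $y\ge\eta$. Thus $0\le Y\le j$ and $|Y'|\le NY$. For $y\le2$, it follows that the integrand in~\eqref{eq-G} and its derivative are both at most $e^{-x}(2N+1+x+\ln(j+1))$ in absolute value. A Riemann sum with polynomially many terms therefore gives $G$ to within $\eta/2$, which is all that Step~1 needs.

In Step~2 the clocks can be generated lazily. Reading $O(\log(jN))$ bits of each clock identifies the minimum with probability at least $1-\eta/j^2$, and otherwise we assign the element arbitrarily. Reassigning one element changes $H$ by $O(1)$, so this adds $O(\eta)$ to the expected entropy.
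\end{proof}

Three remarks complete the picture. First, we verify the numerical inequality used in Corollary~\ref{cor-main}. If $R$ has density $E_1$, then $\Ex R=1/2$ and $\Ex\ln R=-1-\gamma$. The relative entropy of $E_1$ with respect to the gamma density of shape $2/3$ and scale $3/4$ is non-negative. The gamma function is less than $1.355$ at $2/3$, so
$$
\kappa\le\ln1.355+\frac23\ln\frac34+\frac23-\frac{1+\gamma}3<0.253 .
$$
Hence $\kappa+1-\gamma<0.676<\ln2$.

Second, the biased rule of~\cite{CFJ-orient} has a deterministic online version: assign each element to a set in its list that contains the largest number of elements seen so far. By Theorem~\ref{th-uncond}, the following guarantee is within $1$ of the best possible for deterministic algorithms.

\begin{theorem}\label{th-biased}
On instances of frequency at most $k$, where $k\ge2$, the online biased rule has additive error $k\ln k-(k-1)\ln(k-1)<\ln k+1$. For MINEO this is two bits.
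\end{theorem}
\begin{proof}
Let $c_u$ be the number of elements seen so far, including $u$, that lie in the set chosen for $u$. Let $\psi(c):=\Phi(c)-\Phi(c-1)$, which is increasing. The $i$th element $u$ of an optimal class has $c_u\ge i$, so $\sum_u\psi(c_u)\ge\sum_v\Phi(\rho^*_v)$. The elements assigned to a set $v$ have distinct values $c_u\le|v|$, so their terms $\psi(c_u)$ sum to at most $\Phi(|v|)-\Phi(|v|-\rho_v)$. By~(c) with $\mu=k-1$, this is at most
$$
\Phi(\rho_v)+\rho_v\ln k+(|v|-\rho_v)\ln\frac k{k-1}.
$$
Sum over $v$, and use $\sum_v(|v|-\rho_v)\le(k-1)n$ and~\eqref{eq-H}.
\end{proof}

Third, two constants remain undetermined. One is the best online error for graphs, which for deterministic algorithms lies between one and two bits. The other is the constant term for large $k$ when computation is unlimited, which lies between $\gamma-1$ and $\kappa$.

\end{document}
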